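# Expressive Numbers of Two Hidden Layer ReLU Neural Networks without Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expressive number of a neural network counts how many arbitrary data it can fit. For ReLU networks with hidden layers of sizes $a_1,a_2$ and $m$ outputs, it is about $a_1a_2/m$. This count ignores what the network does between the data. We ask how much of it remains if the network may not overshoot, that is, if between two consecutive inputs its output must lie between the two given outputs. We show that asymptotically exactly one half remains, for every $m$. We also determine what remains if the network must join the data by straight lines. The answer is again one half for $m\ge2$, but three eighths for $m=1$. All upper and lower bounds match up to $O(a_1+a_2)$.

Keywords: Neural Network, Expressive Number, ReLU Activation Function, Overshoot, Linear Spline

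## 1 Introduction

Before training a neural network, we would like to know whether it is large enough for the data. Inoue [5] measures this by the "expressive number", the number of arbitrary data that the network can fit exactly. It is shown there that two hidden ReLU layers of sizes $a_1$ and $a_2$ fit any $a_1a_2$ data with a single output, and that this is asymptotically optimal.

However, a fitted network is also used at inputs other than the data. The construction in [5] adds and subtracts neurons with large weights, and it gives no control between the data. So it is natural to ask how much of the expressive number depends on such oscillation. We study this question for networks with one input, where "between the data" has a clear meaning. We call a fit "tame" if it never overshoots the two neighboring outputs, and "polygonal" if it joins the data by straight lines.

With one hidden layer, these requirements cost almost nothing: $k$ neurons give a polygonal fit of any $k+1$ data, and the maximum expressive number is at most $k+2$ [5]. With two hidden layers, we show that each maximum expressive number equals $c\,a_1a_2+O(a_1+a_2)$, with $c$ as in Table 1.

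Table 1: The constant $c$. The first column is known, and the other two are our results.

| outputs | any fit | tame fit | polygonal fit |
|---|---|---|---|
| $m=1$ | $1$ | $1/2$ | $3/8$ |
| $m\ge2$ | $1/m$ | $1/(2m)$ | $1/(2m)$ |

A polygon has $m+1$ degrees of freedom per vertex, so counting parameters would suggest $1/(m+1)$ in the last column. The true constant is smaller for every $m$. Also, fitting $m\ge2$ outputs separately would give only $3/(8m)$ there, so the outputs gain by sharing neurons.

Section 2 discusses earlier results, and Section 3 gives the definitions. We prove the upper bounds in Section 4 and the lower bounds in Section 5.

## 2 Related Work

The maximum expressive number is also called memorization capacity. Yun, Sra and Jadbabaie [8] showed that it has order $a_1a_2$ for two hidden layers and one output, and Inoue [5] obtained the constant $1$. Neither result restricts the network between the data. Such restrictions are classical in spline interpolation [2], but we know of no work on their cost in expressive number.

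A polygonal fit represents a linear spline with free knots. Holstermann [3] proposed the ability to represent all such splines as a measure of expressive power. For two hidden layers and one output, three constructions are closest to ours.

- Daubechies, DeVore, Foucart, Hanin and Petrova [1] represent every spline with $(W-2)\lfloor (W-2)/6\rfloor$ knots by two layers of size $W\ge8$. This gives the constant $1/6$.
- Shen, Yang and Zhang [7] reach $1/4$ if $L^p$ limits of networks are allowed.
- Hong and Kratsios [4] reach $1/4$ with an exact representation.

We improve $1/4$ to $3/8$, and show that $3/8$ cannot be improved even by limits of networks.

Our constructions use several earlier ideas. As in [1, 4, 5, 7], the first layer divides the inputs into blocks. Matching each change of slope by a zero of a second layer neuron is the method of [4], and large cancelling neurons appear in [5]. Plonka, Riebe and Kolomoitsev [6], who prescribe the positions of knots but not the changes of slope, observed the relation between a neuron's slopes at zeros in adjacent blocks (their Lemma 3.10). We call this relation a "link". The new part of our single output constructions is to arrange as many links as the upper bounds permit.

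## 3 Preliminaries

Let $\sigma(x):=\max\{0,x\}$. A $(1,a_1,a_2,m)$ neural network $A$ calculates
$$\mathrm{MP}_A(x)=d+\sum_{j=1}^{a_2}v_j\,\sigma(g_j(x)),\qquad g_j(x)=c_j+\sum_{i=1}^{a_1}W_{j,i}\,\sigma(w_ix+b_i),$$
where $d,v_j\in\mathbb R^m$ and the other parameters are real. By "$N$ data" we mean real numbers $x_1<\dots<x_N$ together with $y_1,\dots,y_N\in\mathbb R^m$.

**Definition 1 (Tame and polygonal fits)**
*The network $A$ is a **fit** of the data if $\mathrm{MP}_A(x_k)=y_k$ for all $k$. A fit is **tame** if $\mathrm{MP}_A$ maps each $[x_k,x_{k+1}]$ into the segment joining $y_k$ and $y_{k+1}$. It is **polygonal** if $\mathrm{MP}_A$ is affine on each $[x_k,x_{k+1}]$.*

**Definition 2 (Expressive numbers)**
*We write $E(a_1,a_2,m)$, $T(a_1,a_2,m)$ and $P(a_1,a_2,m)$ for the largest $N$ such that any $N$ data have a fit, a tame fit and a polygonal fit, respectively, by a $(1,a_1,a_2,m)$ neural network.*

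Smaller data sets then have such fits too, since we can append data on the right. The three numbers do not decrease with $a_2$, and $P\le T\le E$.

We call a tuple of real numbers "generic" if its entries are algebraically independent over $\mathbb Q$. Almost every tuple is generic, so every nonempty open set contains one. Our upper bounds use the standard fact that a field generated over $\mathbb Q$ by $n$ numbers has transcendence degree at most $n$.

The following two properties give the first column of Table 1.

- **E-1** $E(a_1,a_2,m)\ge a_1\lfloor a_2/m\rfloor$.
- **E-2** $m\,E(a_1,a_2,m)\le a_1a_2+2a_1+(m+1)a_2+m$.

Property E-1 follows from Theorem 4 of [5]. Property E-2 is the usual parameter count: at integer inputs, the outputs lie in the field generated by the parameters, and we may ask for generic outputs.

## 4 Upper Bound

In this section we consider networks on $[0,1]$. Let $t_1<\dots<t_r$, with $r\le a_1$, be the points of $(0,1)$ where a first layer neuron changes slope. Put $t_0:=0$ and $t_{r+1}:=1$. We call the $t_i$ "nodes" and the intervals $C_i:=(t_{i-1},t_i)$ "cells". Every $g_j$ is affine on every cell.

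A "piece" in $C_i$ is an affine map $\ell:\mathbb R\to\mathbb R^m$ that agrees with $\mathrm{MP}_A$ on an open subinterval of $C_i$. On a smaller subinterval, the set $S:=\{j\mid g_j>0\}$ is constant. Hence
$$\ell(t)=d+\sum_{j\in S}v_jg_j(t)\qquad\text{for } t=t_{i-1}\text{ and }t=t_i.\tag{1}$$
When $m=1$, we absorb $|v_j|$ into $g_j$ and assume $v_j=\pm1$.

First, we treat tame fits with a single output.

**Theorem 1 (Upper bound for tame fits with a single output)**
$T(a_1,a_2,1)\le\frac12(a_1+2)(a_2+4)$.

Proof.
Take $N$ generic data with $0<x_k<1$ and $(-1)^ky_k>0$, and let $A$ be a tame fit. At least $N-2-r$ of the points $x_2,\dots,x_{N-1}$ are not nodes, and each of them is a local extremum of $\mathrm{MP}_A$. We call such a point a "corner" if the pieces on its two sides differ. Otherwise the common piece is the constant $y_k$, and we call the point "flat". Let there be $n_c$ corners and $n_f$ flat points.

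Let $U_i$ be the $\mathbb Q$-vector space spanned by $d,g_1(t_i),\dots,g_{a_2}(t_i)$. If $x_k\in C_i$ is flat, then $y_k\in U_{i-1}\cap U_i$ by (1). The $y_k$ are linearly independent over $\mathbb Q$. Adding the spaces one at a time, we get
$$\dim(U_0+\dots+U_{r+1})\le(r+2)(a_2+1)-n_f.$$

The field generated by this sum and $t_1,\dots,t_r$ contains the coefficients of all pieces. So it contains $y_k$ for each flat point. It contains both $x_k$ and $y_k$ for each corner, because two different pieces meet there. Therefore
$$2n_c+n_f\le(r+2)(a_2+1)-n_f+r.$$
Since $n_c+n_f\ge N-2-r$, we obtain $2N\le(r+2)(a_2+1)+3r+4\le(a_1+2)(a_2+4)$. ∎

With several outputs, almost all the data can be recovered from every second node.

**Theorem 2 (Upper bound for tame fits with several outputs)**
*If $m\ge2$, then $T(a_1,a_2,m)\le\frac{a_1a_2}{2m}+4a_1+2a_2+3$.*

Proof.
Take $N$ generic data with $0<x_k<1$, and let $A$ be a tame fit. Let $\mathbb F$ be the field generated by:

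- all $x_k$, the nodes $t_1,\dots,t_r$, and the entries of $d$ and of all $v_j$;
- the values $g_j(t_i)$ for odd $i$;
- the entries of $y_k$ whenever $x_k$ is a node, or is the first or last input in a cell.

The last item concerns at most $3r+2$ data. We show that $y_k\in\mathbb F^m$ for every $k$.

Fix a cell, and let $t$ be its end with odd index. By (1), $\ell(t)\in\mathbb F^m$ for every piece $\ell$ in the cell. Let $x_k,x_{k+1}$ lie in the cell, and let $L_k$ be the line through $y_k$ and $y_{k+1}$. There are two cases.

(a) The network is affine on $[x_k,x_{k+1}]$. Then $(1-\theta)y_k+\theta y_{k+1}\in\mathbb F^m$, where $\theta:=(t-x_k)/(x_{k+1}-x_k)\in\mathbb F\setminus\{0,1\}$.

(b) Two different pieces $\ell,\ell'$ meet at some $z\in(x_k,x_{k+1})$. Both take their values in $L_k$, since the fit is tame. Also $\ell(t)\ne\ell'(t)$, since $t\ne z$. So $L_k$ contains two points of $\mathbb F^m$, that is, it is defined over $\mathbb F$.

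Cut the data in the cell into runs at the gaps of type (b). By (a), any two outputs of a run are related by a map $y\mapsto cy+b$ with $0\ne c\in\mathbb F$ and $b\in\mathbb F^m$. So it suffices to find one output in $\mathbb F^m$ in each run. The first and last runs have one by the definition of $\mathbb F$.

Let $y_k,\dots,y_l$ be any other run. Then $y_l$ lies on $L_l$ and on the image of $L_{k-1}$ under such a map. Both lines are defined over $\mathbb F$. Their directions $y_{l+1}-y_l$ and $y_k-y_{k-1}$ are not parallel, because the data are generic and $m\ge2$. Hence their unique common point $y_l$ is in $\mathbb F^m$.

Thus $\mathbb F$ contains $(m+1)N$ algebraically independent numbers. Counting its generators gives
$$(m+1)N\le N+r+m(a_2+1)+\tfrac12(r+2)a_2+m(3r+2),$$
and the theorem follows from $r\le a_1$. ∎

Polygonal fits with a single output meet a further obstacle. Inside the cells, a neuron with $v_j=1$ can only increase the slope, and a neuron with $v_j=-1$ can only decrease it. We exploit this with a polygon that is first convex and then concave. The next lemma lets us include limits of networks.

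**Lemma 3 (Limits of rational functions)**
*Let $R_1,\dots,R_n$ be rational functions of $D$ variables over $\mathbb Q$. If they converge to real numbers $c_1,\dots,c_n$ along a sequence in $\mathbb R^D$, then $\mathbb Q(c_1,\dots,c_n)$ has transcendence degree at most $D$.*

Proof.
Any $D+1$ of the functions satisfy a nonzero polynomial relation over $\mathbb Q$, and this relation passes to the limit. ∎

**Theorem 4 (Upper bound for polygonal fits with a single output)**
*Let $0<\xi_1<\dots<\xi_{2n}<1$ and $J_1,\dots,J_{2n}$ form a generic tuple, with $J_k>0$ for $k\le n$ and $J_k<0$ for $k>n$. If $F(x):=\sum_kJ_k\,\sigma(x-\xi_k)$ is a limit in $L^1[0,1]$ of $(1,a_1,a_2,1)$ neural networks, then*
$$4n+11\le\tfrac14(a_1+4)(3a_2+14).$$
*In particular, $P(a_1,a_2,1)\le\frac18(a_1+4)(3a_2+14)$.*

Proof.
The proof has four steps. Step 1 relates $F$ to the values of the neurons at the nodes. Step 2 counts the values of the neurons with $v_j=1$, and Step 3 counts those of all neurons. Step 4 combines the two halves of $F$.

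**Step 1.** Take a sequence of networks converging to $F$. We omit its index. After passing to a subsequence, we may assume the following.

- The number $r$, the signs $v_j$ and the signs of all $g_j(t_i)$ are constant. Let $p$ neurons be "positive" ($v_j=1$) and $q=a_2-p$ be "negative".
- Each $t_i$ converges to some $\tau_i$, and each $u_{i,j}:=|g_j(t_i)|$ converges in $[0,\infty]$.
- Whenever $g_j(t_{i-1})g_j(t_i)<0$, the zero $z_{i,j}$ of $g_j$ in $C_i$ converges.

Let $e$ be the number of $i\in\{1,\dots,r\}$ with $\tau_i\le\xi_n$. Let $K$ be the set of $k\le n$ such that $\xi_k$ differs from every $\tau_i$. Then $|K|\ge n-e$.

For $k\in K$, let $i=i(k)\le e+1$ be the index with $\tau_{i-1}<\xi_k<\tau_i$. Let $S_k$ be the set of $j$ such that $z_{i,j}$ is defined and tends to $\xi_k$. Comparing the pieces on the two sides of $\xi_k$ gives (see Appendix A)
$$\sum_{j\in S_k}v_ju_{i-1,j}\to J_k(\xi_k-\tau_{i-1}),\qquad \sum_{j\in S_k}v_ju_{i,j}\to J_k(\tau_i-\xi_k),\tag{2}$$
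$$\frac{u_{i-1,j}}{u_{i,j}}\to\rho_k:=\frac{\xi_k-\tau_{i-1}}{\tau_i-\xi_k}\in(0,\infty)\qquad(j\in S_k).\tag{3}$$
Once we adjoin the $e+1$ numbers $\tau_1,\dots,\tau_{e+1}$, we can express $\xi_k$ rationally in $\rho_k$. Likewise, we can express both $\xi_k$ and $J_k$ rationally in the two limits in (2).

**Step 2.** The limits in (2) are positive, so each $S_k$ contains a positive neuron. We call $k$ "mixed" if $S_k$ also contains a negative neuron. Let $\mu$ be the number of mixed $k$.

Consider the $p(e+2)$ variables $u_{i,j}$ with $0\le i\le e+1$ and $j$ positive. Every $\rho_k$ is a limit of ratios of these variables. If $k$ is not mixed, the limits in (2) are limits of sums of them. So Lemma 3 gives
$$2|K|-\mu\le p(e+2)+e+1.\tag{4}$$

**Step 3.** Now consider all $(p+q)(e+2)$ variables $u_{i,j}$ with $0\le i\le e+1$. Collect those that tend to infinity in a vector $u'$ of length $n'$. Collect the others in a vector $u''$ of length $n''$, with limit $\bar u$. The relations (2) for $k\in K$ take the form
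$$B'u'+B''u''\to b$$
with fixed integer matrices $B',B''$. By (3), for $j\in S_k$ the variables $u_{i-1,j}$ and $u_{i,j}$ are both in $u'$ or both in $u''$. Let $\mu'$ be the number of mixed $k$ that have such a pair in $u'$, and put $\mu'':=\mu-\mu'$.

Since $B'u'$ is bounded, $u'$ stays at bounded distance from its orthogonal projection onto $\ker B'$. All entries of $u'$ tend to infinity, so for pairs in $u'$ the limit (3) also holds for the projection. The space $\ker B'$ has a rational basis. Applying Lemma 3 to the coordinates in this basis, we get
$$\mu'\le\dim\ker B'+e+1.\tag{5}$$

For each of the other $\mu''$ mixed $k$, choose two neurons $j\in S_k$. Both satisfy $\bar u_{i-1,j}=\rho_k\bar u_{i,j}$. The resulting $2\mu''$ index pairs $(i-1,j)$ are distinct, since a neuron changes sign at most once in a cell. By downward induction on $i$, the entries with these indices lie in the field generated by the remaining entries of $\bar u$ and these $\mu''$ numbers $\rho_k$. So $\mathbb Q(\bar u)$ has transcendence degree at most $n''-\mu''$.

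The vector $b-B''\bar u$ lies in the image of $B'$, which is closed and has a rational basis. Therefore
$$2|K|\le\operatorname{rank}B'+n''-\mu''+e+1.$$
Adding (5), we obtain
$$2|K|+\mu\le(p+q)(e+2)+2(e+1).\tag{6}$$

**Step 4.** Adding (4) and (6) and using $|K|\ge n-e$, we get
$$4n+11\le(2p+q+7)(e+2).$$
The argument used only the knots of $F$ and its changes of slope. So it also applies to $-F(1-x)$, with $p$ and $q$ exchanged. This gives $4n+11\le(2q+p+7)(e'+2)$, where $e'$ counts the $i\in\{1,\dots,r\}$ with $\tau_i\ge\xi_{n+1}$.

We have $e+e'\le a_1$ and $p+q=a_2$. We multiply the two inequalities and apply the AM–GM inequality twice:
$$(4n+11)^2\le\Big(\frac{3a_2+14}{2}\Big)^2\Big(\frac{a_1+4}{2}\Big)^2.$$

For the last claim, we may assume $N:=P(a_1,a_2,1)\ge4$. Take $n:=\lfloor N/2\rfloor-1$. Then $F$ is a polygon through $2n+2\le N$ data, so a network calculates it. Finally, $N\le2n+3\le(4n+11)/2$. ∎

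## 5 Lower Bound

In this section we choose the nodes $t_0<\dots<t_{a_1}$ ourselves, and the first layer consists of $\sigma(x-t_i)$ for $0\le i<a_1$. Let $V$ be the space of continuous functions on $[t_0,t_{a_1}]$ that are affine on each cell $C_i=(t_{i-1},t_i)$. Then each $g_j$ can be any element of $V$.

**Definition 3 (Hinge, link and load)**
*A **hinge** in $C_i$ is a strictly increasing affine function whose zero lies in $C_i$. A **link** at $t_i$ is a pair of hinges, $h$ in $C_i$ and $h'$ in $C_{i+1}$, with $h(t_i)=-h'(t_i)$. A finite family of hinges has **load at most** $p$ if, at each node, we can choose pairwise disjoint links in the family such that*
$$(\text{number of its hinges in the adjacent cells})-(\text{number of chosen links})\le p.$$

The point of this definition is that two linked hinges can share one neuron.

**Lemma 5 (Packing hinges into neurons)**
*Let $H_1,\dots,H_n$ be families of hinges with loads at most $p_1,\dots,p_n$. Let $v_1,\dots,v_n\in\mathbb R^m$ and $G\in V^m$. Then some $(1,\,a_1,\,m+p_1+\dots+p_n,\,m)$ neural network calculates, on $[t_0,t_{a_1}]$, the function*
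$$G+\sum_{c=1}^n v_c\sum_{h\in H_c}\sigma(h).$$

Proof.
Consider one family with load at most $p$. We color its hinges with $p$ colors from left to right. The hinges in $C_1$ get distinct colors. A hinge in $C_{i+1}$ that is linked at $t_i$ gets the color of its partner. The other hinges in $C_{i+1}$ get distinct colors not used in $C_i$, which is possible by the load condition.

For each color $j$ we define $g_j\in V$ by its values at the nodes. Put $|g_j(t_i)|:=|h(t_i)|$ if an adjacent cell contains a hinge $h$ of color $j$, and $|g_j(t_i)|:=1$ otherwise. This is well defined, because hinges of the same color in adjacent cells are linked. Let the sign of $g_j$ change across exactly those cells that contain a hinge of color $j$.

On such a cell $g_j=\pm h$, and on the other cells $g_j$ has no zero. Since $\sigma(-h)=\sigma(h)-h$, we have $\sum_j\sigma(g_j)-\sum_h\sigma(h)\in V$.

After treating all the families, it remains to add a function in $V^m$. Each of its coordinates $g$ equals $\sigma(g+M)-M$ for a large constant $M$, so $m$ more neurons suffice. ∎

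First, we construct tame fits. They are constant near every second input and pass steeply through the others. The steep slopes are free parameters, and we spend them on links.

**Theorem 6 (Lower bound for tame fits with a single output)**
*For $s\ge1$, we have $T(a_1,4s+3,1)\ge2sa_1+1$. The fit can be chosen monotone between any two consecutive inputs.*

Proof.
Step 1 defines a family of tame interpolants. Step 2 specifies the links that we need. Step 3 finds slopes for which all these links hold.

**Step 1.** Number the data from $0$ to $2sa_1$, and put $t_i:=x_{2si}$. For odd $k$, let $\Delta:=|y_k-y_{k-1}|$ and $\Delta':=|y_{k+1}-y_k|$. Choose $\varepsilon=\varepsilon_k\in\{1,-1\}$ with $y_k-y_{k-1}=\varepsilon\Delta$. With $u:=x-x_k$ and parameters $\alpha=\alpha_k$, $\beta=\beta_k$, define
$$\phi_k(x):=\begin{cases}\varepsilon\,[\sigma(\alpha u+\Delta)+\sigma(\beta u-\Delta')-\sigma((\alpha+\beta)u)]&\text{if }y_{k+1}-y_k=-\varepsilon\Delta',\\ \varepsilon\,[\sigma(\alpha u+\Delta)+\sigma(\beta u)-\sigma((\alpha+\beta)u-\Delta')]&\text{otherwise.}\end{cases}$$

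Suppose $\alpha$ and $\beta$ are large enough that the three zeros lie in $(x_{k-1},x_{k+1})$. Then $\phi_k$ is $0$ for $x\le x_{k-1}$, is $y_k-y_{k-1}$ at $x_k$, and is $y_{k+1}-y_{k-1}$ for $x\ge x_{k+1}$. It is monotone on each side of $x_k$. Hence $F:=y_0+\sum_k\phi_k$ passes through the data and is monotone between consecutive inputs.

In both cases, $\phi_k$ consists of an "$\alpha$-hinge" and a "$\beta$-hinge" with coefficient $\varepsilon_k$, and a "sum hinge" of slope $\alpha+\beta$ with coefficient $-\varepsilon_k$. Let $H_+$ and $H_-$ be the families of all hinges with coefficients $1$ and $-1$.

**Step 2.** Each cell contains $s$ inputs of odd index. We label the $j$-th of them in $C_i$ by $(i,j)$ and call $j$ its "row". At each inner node $t_i$ and for each row $j$, we require the following links.

(a) If $\varepsilon_{i,j}=\varepsilon_{i+1,j}$, link the $\alpha$-hinges of $(i,j)$ and $(i+1,j)$, and also link their $\beta$-hinges.

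(b) If $\varepsilon_{i,j}\ne\varepsilon_{i+1,j}$, link the sum hinge of $(i,j)$ with the $\alpha$-hinge of $(i+1,j)$.

(c) If $\varepsilon_{i,j}\ne\varepsilon_{i+1,j}$, let $j'<j$ be the largest row with $(\varepsilon_{i,j'},\varepsilon_{i+1,j'})=(\varepsilon_{i,j},\varepsilon_{i+1,j})$. If it exists, link the $\beta$-hinge of $(i,j)$ with the sum hinge of $(i+1,j')$.

The links at a node are disjoint, and each lies within $H_+$ or within $H_-$. After subtracting links, a row of type (a) contributes $2$ to the count of each family. A row with signs $(\varepsilon,-\varepsilon)$ has three hinges in each family. Its link (b) is in $H_{-\varepsilon}$. Its link (c) is in $H_\varepsilon$, and is missing only for the first row with these signs.

So the count of each family is at most $2s+1$ at an inner node. At an end node it is at most $2s$. If all the links hold, Lemma 5 calculates $F$ with $2(2s+1)+1=4s+3$ second layer neurons.

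**Step 3.** Every hinge has the form $\gamma(x-x_k)+c$, where $c$ depends only on the data. So a link at $t_i$ is an equation
$$\gamma\,(t_i-x_k)+c=\gamma'\,(x_{k'}-t_i)-c',\qquad x_k<t_i<x_{k'}.$$
It expresses either slope as a strictly increasing affine function of the other.

We treat the rows in increasing order. In row $j$, we first define $\beta_{i,j}$ for $i=a_1,\dots,1$. If the $\beta$-hinge of $(i,j)$ is linked at $t_i$, the slope of its partner is $\beta_{i+1,j}$ or belongs to an earlier row. This slope is already defined, and the link determines $\beta_{i,j}$. Otherwise we put $\beta_{i,j}:=\lambda$.

Next we put $\alpha_{1,j}:=\lambda$ and define $\alpha_{i+1,j}$ for $i=1,\dots,a_1-1$ by the link (a) or (b) at $t_i$. The slope of the partner is $\alpha_{i,j}$ or $\alpha_{i,j}+\beta_{i,j}$, which is already defined.

Each link has been used exactly once, so all the equations hold. By induction, every slope is an affine function of $\lambda$ with positive leading coefficient. For large $\lambda$, all slopes are as large as Step 1 requires. ∎

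Next, we construct polygonal fits. Let $F$ be the polygon through the data. For an inner input $z$, let $J(z)\in\mathbb R^m$ be the "jump" of $F$ at $z$, that is, the right slope minus the left slope. We always take the first and last inputs as $t_0$ and $t_{a_1}$. Then
$$F(x)-\sum_{z}J(z)\,\sigma(x-z)\in V^m,\tag{7}$$
where $z$ runs over the inputs that are not nodes. The slopes are no longer free. We create freedom by writing two thirds of the jumps as differences of large numbers.

**Theorem 7 (Lower bound for polygonal fits with a single output)**
*For $s\ge0$, we have $P(a_1,8s+1,1)\ge(3s+1)a_1+1$.*

Proof.
Take every $(3s+1)$-th input as a node, so that each cell contains $3s$ inputs. Divide these inputs into $s$ groups, each with three inputs in every cell. By (7) and Lemma 5, it suffices to write the terms of one group as $\sum_{h\in H_+}\sigma(h)-\sum_{h\in H_-}\sigma(h)$, where both families have load at most $4$. Split the group into three rows, each with one input in every cell.

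**Step 1.** In the first row, let $z_i\in C_i$ be the input and $\varepsilon_i\in\{+,-\}$ the sign of its jump. Put the hinge $|J(z_i)|(x-z_i)$ into $H_{\varepsilon_i}$. If the jump is zero, choose $\varepsilon_i$ arbitrarily and omit the hinge.

**Step 2.** In each of the other rows, again write $z_i\in C_i$ for the input. Put $\gamma_i^+(x-z_i)$ into $H_+$ and $\gamma_i^-(x-z_i)$ into $H_-$. Let $\eta_i:=\varepsilon_i$ in the second row and $\eta_i:=\varepsilon_{i+1}$ in the third row. We require
$$\gamma_i^+-\gamma_i^-=J(z_i)\quad(1\le i\le a_1),\qquad \gamma_i^{\eta_i}(t_i-z_i)=\gamma_{i+1}^{\eta_i}(z_{i+1}-t_i)\quad(1\le i<a_1).$$
Starting from $\gamma_1^-:=\lambda$, these equations determine all $\gamma_i^\pm$ from left to right. Each is an affine function of $\lambda$ with positive leading coefficient, so all are positive for large $\lambda$. The row then has the correct jumps, and it has a link in $H_{\eta_i}$ at each inner node $t_i$.

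**Step 3.** Fix an inner node $t_i$ and a sign $\varepsilon$. Let $\kappa$ be the number of the signs $\varepsilon_i,\varepsilon_{i+1}$ that equal $\varepsilon$. In the adjacent cells, $H_\varepsilon$ has at most $\kappa$ hinges from the first row and $4$ from the other rows. It has $\kappa$ disjoint links at $t_i$, so the count is at most $4$. At an end node, each family has at most $3$ hinges. ∎

With several outputs, no links are needed. Instead, we choose the output weights so that nearly every neuron is useful, whatever the directions of the jumps.

**Theorem 8 (Lower bound for polygonal fits with several outputs)**
*For $m\ge2$ and $s\ge0$, we have $P(a_1,\,m(s+1)+1,\,m)\ge\lceil a_1/2\rceil s+a_1+1$.*

Proof.
Choose $a_1+1$ inputs as nodes so that each odd cell contains $s$ inputs and each even cell contains none. There are finitely many jumps, so we can choose linear coordinates $\mathbb R^m=\mathbb R^{m-1}\times\mathbb R$ in which every nonzero jump $J=(J',J'')$ has $J''\ne0$.

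**Step 1.** Take $e_1,\dots,e_m$ spanning $\mathbb R^{m-1}$ with $e_1+\dots+e_m=0$. For $\delta>0$, consider the $ms+1$ output weights
$$v_{1,k}:=(e_1,\,2k\delta),\qquad v_{2,k}:=(e_2,\,-(2k+1)\delta),\qquad v_{c,k}:=(e_c,\,0)\quad(3\le c\le m).$$
Here $0\le k\le s$ for $v_{2,k}$, and $1\le k\le s$ for the others.

In each odd cell, list the nonzero jumps with those satisfying $J''>0$ first. To the $k$-th jump, assign $v_{c,k}$ for all $c\ne2$. Also assign $v_{2,k-1}$ if $J''>0$, and $v_{2,k}$ if $J''<0$. Within a cell, no index $(c,k)$ is used twice. The $m$ weights assigned to a jump add up to $(0,\,\delta\operatorname{sgn}J'')$.

**Step 2.** Let $\tilde v_1,\dots,\tilde v_m$ be the weights assigned to $J=J(z)$. Fix $\theta_1,\dots,\theta_m$, independent of $\delta$, with $J'=\sum_c\theta_ce_c$. For any $\lambda$,
$$\sum_c(\theta_c+\lambda)\tilde v_c=\big(J',\ \delta(\lambda\operatorname{sgn}J''+R)\big),$$
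where $R$ depends on neither $\lambda$ nor $\delta$. This equals $J$ for $\lambda:=|J''|/\delta-R\operatorname{sgn}J''$. Take $\delta$ so small that all the numbers $\theta_c+\lambda$ are positive for all the jumps. Put the hinge $(\theta_c+\lambda)(x-z)$ into the family belonging to $\tilde v_c$.

Each of the $ms+1$ families has at most one hinge in each odd cell and none in the even cells, so its load is at most $1$. By (7) and Lemma 5, $ms+1+m$ second layer neurons suffice. ∎

We now combine the bounds.

**Corollary 9 (Tame and polygonal expressive numbers)**
*For a single output,*
$$\tfrac12a_1a_2-3a_1\le T(a_1,a_2,1)\le\tfrac12(a_1+2)(a_2+4),$$
$$\tfrac38a_1a_2-2a_1\le P(a_1,a_2,1)\le\tfrac18(a_1+4)(3a_2+14).$$
*For $2\le m<a_2$,*
$$\frac{a_1a_2}{2m}\le P(a_1,a_2,m)\le T(a_1,a_2,m)\le\frac{a_1a_2}{2m}+4a_1+2a_2+3.$$

Proof.
The upper bounds are Theorems 1, 4 and 2. The first lower bound is trivial for $a_2\le6$, and otherwise follows from Theorem 6 with $s=\lfloor(a_2-3)/4\rfloor$. For the other two, take $s=\lfloor(a_2-1)/8\rfloor$ in Theorem 7 and $s=\lfloor(a_2-1)/m\rfloor-1$ in Theorem 8. ∎

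## 6 Conclusion

For two hidden layer ReLU neural networks with one input, we have determined the cost of forbidding overshoot and the cost of requiring straight lines. For fixed $m$ and $a_1,a_2\to\infty$,
$$\frac TE\to\frac12,\qquad \frac PE\to\begin{cases}3/8&(m=1),\\ 1/2&(m\ge2).\end{cases}$$
So overshoot cannot be removed from the result of [5] by a better construction. Up to about half of the maximum expressive number, any data can be fitted without overshoot. Beyond that point, there are data that every fit overshoots.

We have not determined the terms of order $a_1+a_2$, and our constructions may use very large weights. It would also be interesting to know the constant when the output may leave the range of the data by a fixed factor.

## A Appendix: Proof of (2) and (3) in Theorem 4

Let $k\in K$ and $i=i(k)$. Choose $\delta>0$ such that $[\xi_k-2\delta,\xi_k+2\delta]$ lies in $(\tau_{i-1},\tau_i)$ and, apart from $\xi_k$, contains no knot of $F$ and no limit of a zero $z_{i,j}$.

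Far enough along the sequence, the network agrees with an affine function $\ell_-$ on $[\xi_k-2\delta,\xi_k-\delta]$ and with an affine function $\ell_+$ on $[\xi_k+\delta,\xi_k+2\delta]$. The neurons that change sign between these intervals are exactly those in $S_k$. For $j\in S_k$, let $h_j$ be the increasing affine function that equals $\pm g_j$ on $C_i$. Then
$$\ell_+-\ell_-=\sum_{j\in S_k}v_jh_j,\qquad h_j(t_{i-1})=-u_{i-1,j},\qquad h_j(t_i)=u_{i,j}.$$

For affine functions on a fixed interval, convergence in $L^1$ implies convergence of the coefficients. So the coefficients of $\ell_+-\ell_-$ converge to those of $J_k(x-\xi_k)$. Evaluating at $t_{i-1}$ and $t_i$ gives (2).

Since $h_j$ vanishes at $z_{i,j}$, we have $u_{i-1,j}/u_{i,j}=(z_{i,j}-t_{i-1})/(t_i-z_{i,j})$. This gives (3). ∎
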